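# HOW MUCH MORE THE BETTER KNOWN ARM CAN RECEIVE IN A TWO-STAGE BANDIT

Claude

*Autonomous unpublished manuscript*

Key Words: Two-armed bandit; Two-stage decision; Optimal allocation; Prior weight; Hurwitz zeta function

## ABSTRACT

A two-stage trial with $N$ patients compares two Bernoulli treatments having independent priors $Beta(\alpha,\beta)$ and $Beta(c\alpha,c\beta)$, $c>1$. Yue (1999) conjectured that the second, better known, treatment should receive fewer first-stage patients. We disprove this and find how large its excess can be. For fixed priors the excess is $o(N^\gamma)$, where $\gamma=0.291\ldots$ is defined by a zero of the Hurwitz zeta function, and no smaller exponent is valid for all $\alpha,\beta,c$. If $\beta$ may grow with $N$, the excess can be proportional to $N$, and obeying the conjecture can lose a fixed fraction of the expected successes. For fixed priors with $\alpha=\beta\ge1$, the better known treatment does receive fewer patients when $N$ is large. The same results hold for a geometric number of patients.

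## 1. INTRODUCTION

In a two-stage clinical trial, $K_1$ patients are given Treatment 1 and $K_2$ patients are given Treatment 2. Each response is a success or a failure. The rest of the $N$ patients then receive the treatment with the larger posterior mean, and $(K_1,K_2)$ is chosen to maximize the expected number of successes. When the two treatments, or arms, have the same prior mean, a first-stage observation costs the same on either. One therefore expects more observations on the arm about which less is known.

Canner (1970) studied such trials with $K_1=K_2$. Berry and Pearson (1985), Witmer (1986), and Clayton and Witmer (1988) obtained results with one arm known, and Cheng and Berry (1995) proved monotonicity properties for several stages. Cheng, Su and Berry (2003) showed that the optimal first stage has order $\sqrt N$; see also Stallard et al. (2017). In our setting the two sample sizes have the same leading term, so that term does not say which is larger.

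Several theorems favor the less known arm. Gittins and Wang (1992) proved that, at a fixed prior mean, the allocation index of a Bernoulli arm decreases with its prior weight. Yu (2011) proved the corresponding monotonicity for the value of a sequential bandit with conjugate priors. Yue (1999) considered two stages and the priors $Beta(\alpha,\beta)$ and $Beta(c\alpha,c\beta)$. He showed that arm 2 is left out of the first stage when $c$ is large, and that arm 1 is the better choice if only one arm may be sampled. On numerical evidence, he conjectured that a strategy with $K_2>K_1$ is never harmed by exchanging the two sample sizes, and that the search for an optimum can be limited to $K_1>K_2$.

In this paper we show that both parts of the conjecture are false, and we measure the failure of the second. Let $(K_1^*,K_2^*)$ be optimal. For an explicit open set of priors with $(c+1)\min(\alpha,\beta)<1$, the excess $K_2^*-K_1^*$ grows as a power of $N$, with a constant which we compute (Theorem 3.6). For instance, it has order $N^{5/19}$ when $\alpha=\beta=1/20$ and $c=17$. The supremum of the exponent over all fixed $\alpha,\beta$ and $c>1$ is $\gamma=0.291\ldots$ (Theorem 3.7). When $\beta$ is proportional to $N$, the excess can have the largest possible order, which is $N$ (Theorem 3.9). For the symmetric priors in Yue's examples, $K_1^*>K_2^*$ is correct in long trials (Theorem 3.10).

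The cause is the discreteness of the responses. The two posterior means lie on two grids, and an experiment is worth less when it often ends in a near tie. The difference $K_1-K_2$ controls how the grids interlace. The best interlacing may require extra observations on the better known arm.

## 2. ASSUMPTIONS

The success probabilities $\theta_1\sim Beta(\alpha,\beta)$ and $\theta_2\sim Beta(c\alpha,c\beta)$ are independent, with densities $f_1,f_2$, and $c>1$. Put $m=\alpha+\beta$, $\mu=\alpha/m$, $K=K_1+K_2$, and

$$n_1=m+K_1,\qquad n_2=cm+K_2,\qquad n=\frac{n_1+n_2}{2},\qquad \delta=n_1-n_2 .$$

If arm $i$ yields $s_i$ first-stage successes, the posterior means are $X=(\alpha+s_1)/n_1$ and $Y=(c\alpha+s_2)/n_2$. For known $N$, the utility is

$$U(K_1,K_2)=N\mu+(N-K)\,G(K_1,K_2),\qquad G(K_1,K_2)=E(X-Y)^+=\tfrac12E|X-Y|. \tag{1}$$

Statements about $(K_1^*,K_2^*)$ refer to every maximizer of $U$. Exchanging successes and failures does not change $G$, so we assume $\alpha\le\beta$. Unless stated otherwise, $\alpha,\beta,c$ are fixed and implied constants may depend on them.

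Define

$$p=(c+1)\alpha,\qquad q=(c+1)\beta,\qquad A=(c-1)\alpha ,$$

so that $0<A<p\le q$. With $Z=B(\alpha,\beta)B(c\alpha,c\beta)$, let

$$v(y)=y(1-y),\qquad w(y)=f_1(y)f_2(y)=\frac{y^{p-2}(1-y)^{q-2}}{Z},\qquad V=\int_0^1wv=\frac{B(p,q)}{Z}.$$

Since $(vf_1)'=m(\mu-y)f_1$, we have $E[\theta_1-\mu;\ \theta_1>y]=v(y)f_1(y)/m$, and similarly for arm 2. Hence

$$G_\infty:=E(\theta_1-\theta_2)^+=\frac Vm+\frac V{cm}.$$

We also put

$$n^*=\sqrt{\frac{NV}{2G_\infty}}=\sqrt{\frac{cmN}{2(c+1)}},\qquad r_n=\begin{cases}n^{-p},&p<1,\\ n^{-1}\log n,&p\ge1.\end{cases}$$

Let $\{z\}$ be the fractional part of $z$, and let $\psi(z)=\{z\}(1-\{z\})$. This function is even and 1-Lipschitz, with period 1 and mean $1/6$. Define

$$\Lambda(y,z)=\tfrac12\,[\,v(y)+\psi(z+y)-\psi(z)\,],\qquad 0<y<1 .$$

It equals $(1-y)(y+z)$ for $-y\le z\le0$ and $y(1-y-z)$ for $0\le z\le1-y$. By periodicity, $0\le\Lambda(y,z)\le v(y)$ for all $z$.

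The possible values of $\delta$ lie in $\mathbb Z-(c-1)m$. Fix one such value $\delta_0$, and for $\delta$ in this set define

$$\Phi(\delta)=\int_0^1w(y)\,[\psi(A+\delta y)-\psi(A+\delta_0y)]\,dy .$$

The integral converges because the bracket is at most $|\delta-\delta_0|\min(y,1-y)$ in absolute value.

We use three standard facts about the Hurwitz zeta function (see Olver et al., 2010, Sections 2.10 and 25.11). For $0<p<1$ and $0<a\le1$,

$$\zeta(-p,a)=p\int_0^\infty\left(\{u-a\}-\tfrac12\right)u^{p-1}\,du, \tag{2}$$

$$\frac{\partial^2}{\partial a^2}\zeta(-p,a)=-p(1-p)\sum_{k\ge0}(k+a)^{p-2},\qquad \zeta(-p,0+)=\zeta(-p,1), \tag{3}$$

$$\zeta(-p,a)=a^p\left[\frac12-\frac a{1+p}-\frac p{12a}+\vartheta\,\frac{p(1-p)(2-p)}{720a^3}\right]\quad\text{for some }\vartheta\in[0,1]. \tag{4}$$

Formula (4) is the Euler–Maclaurin expansion, whose remainder here lies between zero and the first omitted term.

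## 3. KNOWN TRIAL LENGTH

The exchange inequality already fails for simple priors.

**Example 3.1** Let $\alpha=\beta=1$ and $c=2$. Then $X$ is uniform on $\{1,\dots,n_1-1\}/n_1$, and

$$E(X-y)^+=\frac{n_1^2(1-y)^2-n_1(1-y)+\psi(n_1y)}{2n_1(n_1-1)},\qquad E(1-Y)^2=\frac14+\frac{K_2}{20n_2}.$$

For the strategy $(9,7)$ we have $n_1=n_2=11$, so $\psi(n_1Y)=0$. For $(7,9)$ we have $P(Y=k/13)=(k-1)(12-k)/220$ for $2\le k\le11$, so $E\psi(9Y)=122/715$. Therefore

$$G(9,7)=\frac{13}{100},\qquad G(7,9)=\frac{13}{100}+\frac1{32175},$$

and $U(7,9)>U(9,7)$ for every $N>16$.

This example says nothing about optimal strategies. To locate them we need four lemmas. The first gives the value of one more observation.

**Lemma 3.2** *Let an arm have the prior $Beta(a,b)$ with density $f$. Let $s$ be the number of successes in $k$ observations, and put $\nu=a+b+k$, $x_i=(a+i)/\nu$ and $h_k(y)=E(x_s-y)^+$. Uniformly in $0\le i\le k$,*

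$$P(s=i)=\frac{f(x_i)}{\nu}\left[1+O\!\left(\frac1{\nu v(x_i)}\right)\right]. \tag{5}$$

*For each $\kappa>0$, uniformly over $v(y)\ge\kappa/\nu$,*

$$h_{k+1}(y)-h_k(y)=\frac{f(y)}{\nu^2}\,[\,\Lambda(y,\nu y-a)+O(1/\nu)\,]. \tag{6}$$

**Proof:** Formula (5) follows by applying Stirling's formula to the three ratios in

$$P(s=i)=\frac1{B(a,b)}\cdot\frac{\Gamma(a+i)}{\Gamma(i+1)}\cdot\frac{\Gamma(b+k-i)}{\Gamma(k-i+1)}\cdot\frac{\Gamma(k+1)}{\Gamma(\nu)} .$$

Note that $\nu v(x_i)\ge\min(a,b)/2$.

Given $s=i$, the next posterior mean is $(a+i+1)/(\nu+1)$ with probability $x_i$, and is $(a+i)/(\nu+1)$ otherwise. Its mean is $x_i$. This state therefore contributes to (6) only if $y$ lies between the two values, that is, only for $i=\lfloor(\nu+1)y-a\rfloor$. If this $i$ is outside $[0,k]$, the left side of (6) is zero and $\Lambda\le v(y)=O(1/\nu)$, so (6) holds.

Otherwise put $z=\nu y-a-i\in[-y,1-y)$, so that $x_i=y-z/\nu$. The left side of (6) is $P(s=i)/(\nu+1)$ times

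$$(1-x_i)(y+z)\ \text{ if }z\le0,\qquad x_i(1-y-z)\ \text{ if }z\ge0 .$$

This factor is $\Lambda(y,z)+O(1/\nu)$. Since $|x_i-y|\le1/\nu$ and both $\nu v(x_i)$ and $\nu v(y)$ are bounded below, (5) remains true with $y$ in place of $x_i$. Multiplying and using $\Lambda\le v(y)$ gives (6). □

The next lemma is a form of the square-root law of Cheng, Su and Berry (2003). We include a proof which covers unbounded densities.

**Lemma 3.3** *As $\min(K_1,K_2)\to\infty$,*

$$G_\infty-G(K_1,K_2)=\left(\frac V2+o(1)\right)\left(\frac1{n_1}+\frac1{n_2}\right). \tag{7}$$

*As $N\to\infty$, we have $K_1^*\sim K_2^*\sim n^*$. The same is true of the best strategies subject to $K_1\ge K_2$.*

**Proof:** Let $h_\infty(y)=E(\theta-y)^+$ and sum (6) from $k$ to infinity. By summation by parts, the terms containing $\psi$ add up to $O(\nu^{-2})f(y)$. Thus

$$h_\infty(y)-h_k(y)=f(y)\left[\frac{v(y)}{2\nu}+O(\nu^{-2})\right],\qquad v(y)\ge\kappa/\nu . \tag{8}$$

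For all $y$ we also have $0\le h_\infty-h_k\le\min[E(y-\theta)^+,E(\theta-y)^+]=O(fv^2)$.

Suppose $n_1\le n_2$; the other case is symmetric. Because all the means are equal,

$$G_\infty-G=[E(\theta_1-\theta_2)^+-E(X-\theta_2)^+]+[E(\theta_2-X)^+-E(Y-X)^+].$$

For the first bracket, integrate (8) for arm 1 against $f_2$ on the set $v\ge1/n_1$, and use the bound $O(f_1v^2)$ elsewhere. The integral of $w$ over this set is $O(n_1r_{n_1})=o(n_1)$, so the bracket is $(V+o(1))/(2n_1)$.

For the second bracket, apply (8) to arm 2 at $y=X$. By (5), $E[f_2(X)v(X)]\to V$ and $Ef_2(X)=O(n_1r_{n_1})=o(n_2)$. The bracket is therefore $(V+o(1))/(2n_2)$, which proves (7).

Maximizing $U$ means minimizing

$$KG_\infty+(N-K)(G_\infty-G). \tag{9}$$

At $K_1=K_2=\lfloor n^*\rfloor$, this is $(4+o(1))G_\infty n^*$. Any strategy which does at least as well has $K=O(\sqrt N)$ and $G\to G_\infty$. The latter forces $K_1,K_2\to\infty$, because $h_\infty(y)-h_k(y)=E(y-\theta)^+>0$ for $y<a/\nu$. For such a strategy, (9) equals $(1+o(1))G_\infty\sum_i(n_i+n^{*2}/n_i)$. Hence $n_i/n^*\to1$. □

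The main step is to compare strategies with the same total $K$, and thus the same $n$.

**Lemma 3.4** *There are numbers $H_K$ such that, as $n\to\infty$ with $\delta=o(n)$,*

$$2n^2\,[G(K_1,K_2)-H_K]=\Phi(\delta)-(V+o(1))\frac{\delta^2}{2n}+O\big((1+|\delta|)r_n\big). \tag{10}$$

**Proof:** Let $R$ denote any quantity such that, for each $\varepsilon>0$, we have $|R|\le Cr_n+\varepsilon|\delta|/n$ once $n$ is large and $|\delta|/n$ is small. Here $C$ does not depend on $\varepsilon$.

The values of $Y$ are $y_j=(c\alpha+j)/n_2$, and $n_1y_j-\alpha=j+A+\delta y_j$. Put $\ell(y)=\Lambda(y,A+\delta y)$ and $F=w\ell$. From (5), (6) and $n^{-2}\sum_jw(y_j)=O(r_n)$, we obtain

$$n_1^2\,[G(K_1+1,K_2)-G(K_1,K_2)]=\frac1{n_2}\sum_jF(y_j)+O(r_n).$$

We claim that the right side is $\int_0^1F+R$. Since $0\le F\le wv$, the two end terms of the sum and the integral outside $[y_0,y_{K_2}]$ contribute $O(r_n)$. On each $[y_j,y_{j+1}]$ we use the trapezoidal rule. Its error is at most $n_2^{-1}$ times the variation of $F$, and also at most $n_2^{-2}$ times the variation of $F'$. Almost everywhere,

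$$2\ell'(y)=1-2y+\psi'(A+\delta y+y)+\delta\,[\psi'(A+\delta y+y)-\psi'(A+\delta y)].$$

Fix $\eta<1/8$. On $[\eta,1-\eta]$, the function $\ell'$ has $O(1+|\delta|)$ jumps of size $O(1+|\delta|)$, and has slope $O(1+|\delta|)$ between them. The error from this range is thus at most $C_\eta(1+\delta^2)/n^2$.

Next consider $[t,2t]$ with $t\le1/4$. The bracket in $2\ell'$ equals $-2y$ unless $[A+\delta y,A+\delta y+y]$ contains an integer, and it is always bounded by 2. For $\delta\neq0$, the exceptional points lie in at most $|\delta|t+2$ intervals of length $2t/|\delta|$. Hence $\ell$ has variation $O(t+|\delta|t^2)$ on $[t,2t]$, and $F$ has variation $O(t^{p-1}+|\delta|t^p)$. Summing over dyadic $t$, the error from $[y_0,2\eta]$ is $O(r_n+\eta^p|\delta|/n)$.

The same bound holds near 1, because $\Lambda(y,z)=\Lambda(1-y,-z)$, $q\ge p$, and the last argument did not use the value of $A$. Since $\eta$ is arbitrary, the claim follows.

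Exchanging the arms replaces $(A,\delta)$ by $(-A,-\delta)$. We have therefore shown that

$$\begin{aligned}2n_1^2\,[G(K_1+1,K_2)-G(K_1,K_2)]&=V+\Phi(\delta+1)-\Phi(\delta)+R,\\ 2n_2^2\,[G(K_1,K_2+1)-G(K_1,K_2)]&=V+\Phi(\delta-1)-\Phi(\delta)+R.\end{aligned} \tag{11}$$

The differences $\Phi(\delta\pm1)-\Phi(\delta)$ tend to zero as $|\delta|\to\infty$. Indeed, on $[\eta,1-\eta]$ both oscillating terms average to $1/6$, and the rest of the integral is $O(\eta^p)$. So these differences times $\delta/n$ are of type $R$. Since $n^2/n_1^2$ and $n^2/n_2^2$ equal $1\mp\delta/n+O(\delta^2/n^2)$, subtraction gives

$$2n^2[G(K_1+1,K_2)-G(K_1,K_2+1)]=\Phi(\delta+1)-\Phi(\delta-1)-V\,\frac{(\delta+1)^2-(\delta-1)^2}{2n}+R.$$

The two strategies on the left have differences $\delta+1$ and $\delta-1$. Their common mean weight is $n+\frac12$, and using it in place of $n$ only changes $R$.

For each large $K$, choose $H_K$ so that $2n^2(G-H_K)=\Phi(\delta)$ at the strategy with $0\le\delta<2$. Starting there, move one observation at a time from one arm to the other. Adding the resulting $O(1+|\delta|)$ relations gives (10). □

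Let $\omega=2$ if $\alpha=\beta$, and $\omega=1$ if $\alpha<\beta$.

**Lemma 3.5** *If $p\ge1$, then $\Phi(\delta)=O(\log(2+|\delta|))$. If $p<1$, then $\Phi(\delta)=(C_\pm+o(1))|\delta|^{1-p}$ as $\delta\to\pm\infty$, where*

$$C_-=-\frac{2\omega\,\zeta(-p,A)}{p(1-p)Z},\qquad C_+=-\frac{2\omega\,\zeta(-p,1-A)}{p(1-p)Z}.$$

*In this case $C_--C_+$ has the sign of $A-\frac12$, and $\zeta(-p,\frac12)>0$.*

**Proof:** Up to $O(1)$, the part of $\Phi$ from $(0,\frac12)$ is $\int_0^{1/2}w(y)[\psi(A+\delta y)-\psi(A)]\,dy$. The bracket is bounded by $\min(1,|\delta|y)$, which gives the logarithmic bound for $p\ge1$. For $p<1$, substitute $u=|\delta|y$. By dominated convergence, the integral times $Z|\delta|^{p-1}$ tends to

$$I_\pm=\int_0^\infty u^{p-2}[\psi(A\pm u)-\psi(A)]\,du .$$

Integration by parts and (2) give

$$I_-=\frac1{1-p}\int_0^\infty u^{p-1}(1-2\{u-A\})\,du=-\frac{2\zeta(-p,A)}{p(1-p)} .$$

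Replacing $A$ by $1-A$ gives $I_+$.

With $y=1-u$ we have $\psi(A+\delta y)=\psi((c-1)\beta+\delta u)$. The part of $\Phi$ from $(\frac12,1)$ therefore has the same form, with $(q,(c-1)\beta)$ in place of $(p,A)$. It obeys the logarithmic bound if $q\ge1$. For $p<1$, it equals the first part if $\alpha=\beta$ and is $o(|\delta|^{1-p})$ otherwise.

By (3), the function $\zeta(-p,a)-\zeta(-p,1-a)$ is strictly convex on $(\frac12,1)$ and vanishes at both ends. It is thus negative there, and by symmetry positive on $(0,\frac12)$. This gives the sign of $C_--C_+$. Finally, $\psi$ is largest at $\frac12$, so the integral $I_-$ is negative when $A$ is replaced by $\frac12$. □

We can now exhibit optimal strategies which favor the better known arm.

**Theorem 3.6** *Suppose that $p<1$, and let $N\to\infty$.*

*(i) If $A>\frac12$ and $\zeta(-p,A)<0$, then*

$$K_2^*-K_1^*\sim\left(\frac{2\omega\,|\zeta(-p,A)|}{p\,B(p,q)}\sqrt{\frac{cmN}{2(c+1)}}\right)^{1/(1+p)},$$

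*and $\max U-\max_{K_1\ge K_2}U$ is asymptotic to a positive constant times $N^{(1-p)/(2+2p)}$.*

*(ii) If $A\le\frac12$ or $\zeta(-p,A)>0$, then $K_2^*-K_1^*$ is bounded above.*

*(iii) In all cases, $K_2^*-K_1^*=O(N^{1/(2+2p)})$.*

**Proof:** By Lemma 3.3, an optimal strategy has $n\sim n^*$ and $\delta=o(n)$. By (1), it maximizes $G$ among the strategies with the same total. Write $\delta=xn^{1/(1+p)}$. Since $|\delta|r_n=|\delta|^{1-p}(|\delta|/n)^p$, Lemmas 3.4 and 3.5 give

$$2n^2(G-H_K)=n^{(1-p)/(1+p)}\,[\,Q(x)+o(1+x^2)\,],\qquad Q(x)=C_{\operatorname{sgn}x}|x|^{1-p}-\frac V2x^2 . \tag{12}$$

At a fixed total, the available values of $x$ form a grid whose mesh tends to zero. Comparison with a point near $x=0$ shows that the optimal $x$ is bounded, which proves (iii). It also follows from (12) that every limit point of the optimal $x$ maximizes $Q$.

In case (i), Lemma 3.5 gives $C_->\max(C_+,0)$. The only maximizer of $Q$ is then

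$$x_*=-\big((1-p)C_-/V\big)^{1/(1+p)} .$$

Since $K_2-K_1=-\delta+O(1)$, the formula for the excess follows.

By Lemma 3.3, (12) also applies to the best strategy with $K_1\ge K_2$. Keeping its total and moving to $x_*$ bounds the loss from below. Keeping the total of an optimal strategy and moving to the best $x\ge0$ bounds the loss from above. Both bounds are

$$\frac{N}{2n^{*2}}\,(n^*)^{(1-p)/(1+p)}\left[Q(x_*)-\max_{x\ge0}Q(x)+o(1)\right],$$

which completes (i).

In case (ii), suppose first that $C_-<0$. If the optimal $\delta$ tended to $-\infty$ along a subsequence, so would the right side of (10). A strategy with the same total and $0\le\delta<2$ would then be better. Suppose next that $C_-\ge0$. Then $A<\frac12$ and $C_+>C_-$ by Lemma 3.5. The only maximizer of $Q$ is positive, so $\delta\to+\infty$. □

For $\alpha=\beta=1/20$ and $c=17$, we have $p=0.9$ and $A=0.8$. The bracket in (4) is below $-0.014$, so (i) applies. The excess has order $N^{5/19}$, and the restriction $K_1\ge K_2$ loses an unbounded number of expected successes.

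A smaller $p$ gives a larger exponent, but the constraint $A<p$ eventually rules out case (i). Define

$$p_0=\inf\{p\in(\tfrac12,1):\zeta(-p,p)<0\},\qquad \gamma=\frac1{2+2p_0}.$$

**Theorem 3.7** *For all fixed $\alpha,\beta>0$ and $c>1$,*

$$(K_2^*-K_1^*)^+=o(N^\gamma).$$

*For every $\gamma'<\gamma$, there are $\alpha=\beta$ and $c>1$ for which $(K_2^*-K_1^*)/N^{\gamma'}\to\infty$. Moreover,*

$$\frac7{24}-\frac1{2000}\le\gamma\le\frac7{24}.$$

**Proof:** By (4),

$$p^{-p}\zeta(-p,p)=\frac1{1+p}-\frac7{12}+\vartheta\,\frac{(1-p)(2-p)}{720p^2}.$$

This is nonnegative for $p\le5/7$. For $p\ge5/7$ the last term is at most $1/1000$, so the expression is negative once $1/(1+p)<7/12-1/1000$. Hence $p_0$ is well defined and $\gamma$ satisfies the stated bounds. In particular, $\gamma>1/4$.

If $p\ge1$, compare the optimal strategy with the one having the same total and $0\le\delta<2$. Lemmas 3.3–3.5 give $\delta^2/n=O(\log n)$. Thus $\delta=O(N^{1/4}\sqrt{\log N})=o(N^\gamma)$.

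If $p_0<p<1$, the bound follows from Theorem 3.6(iii).

If $p\le p_0$, then either $A\le\frac12$ or $\frac12<A<p$. In the second case $\zeta(-p,\frac12)>0$ and $\zeta(-p,p)\ge0$, so $\zeta(-p,A)>0$ by the concavity in (3). Theorem 3.6(ii) applies in both cases.

For sharpness, choose $p$ with $\zeta(-p,p)<0$ and $1/(2+2p)>\gamma'$. By continuity, $\zeta(-p,A)<0$ for some $A\in(\frac12,p)$. Apply Theorem 3.6(i) with $\alpha=\beta=(p-A)/2$ and $c=(p+A)/(p-A)$. □

Theorem 3.7 is not uniform in the priors. To see how far uniformity fails, we let successes be rare, which leads to a Poisson model.

Let $\xi_1,\xi_2$ be independent gamma variables with shapes $\alpha,c\alpha$ and rates $1,c$. For real $t_i\ge0$, let $s_i$ be Poisson with mean $t_i\xi_i$. In this model we write $n_1=1+t_1$ and $n_2=c+t_2$, define $X,Y,n,\delta,A$ as before, and put $g(t_1,t_2)=E(X-Y)^+$.

**Lemma 3.8** *Let $c<3$ be sufficiently close to 3, and let $\alpha=2/(c+1)$. For all large $\tau$, every maximizer of $(\tau-t_1-t_2)\,g(t_1,t_2)$ satisfies $t_2>t_1+1$.*

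**Proof:** Consider one arm with shape $a$, rate $b$ and prior density $f$, observed for time $t$. Put $\nu=b+t$, $x_i=(a+i)/\nu$ and $h_\nu(y)=E(x_s-y)^+$. The probabilities

$$P_i=P(s=i)=\frac{\Gamma(a+i)}{\Gamma(a)\,i!}\left(\frac b\nu\right)^a\left(1-\frac b\nu\right)^i$$

satisfy $\partial_\nu P_i=x_{i-1}P_{i-1}-x_iP_i$, with $P_i=0$ for $i<0$. Hence, for almost all $\nu$,

$$\partial_\nu h_\nu(y)=\sum_ix_iP_i\left[(x_i+\nu^{-1}-y)^+-(x_i-y)^+-\nu^{-1}1_{x_i>y}\right]=\frac{x_jP_j}{\nu}\,(1-\{\nu y-a\}),$$

where $j=\lfloor\nu y-a\rfloor$. For large $\nu$ we have $e^{-Cx/\nu}\le(1-b/\nu)^{\nu x}e^{bx}\le1$ for all $x\geq0$. Together with Stirling's formula, this gives

$$x_jP_j=\frac{f(y)}\nu\left[y+O\!\left(\frac{(1+y)^2}{\nu}\right)\right],\qquad y\ge\kappa/\nu . \tag{13}$$

This also holds when $j<0$, since then $y<a/\nu$. Now $2y(1-\{\nu y-a\})=y+\partial_\nu\psi(\nu y-a)$. Integrating, we obtain for $0\le u\le1$ and $y\ge\kappa/\nu$

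$$h_{\nu+u}(y)-h_\nu(y)=\frac{f(y)}{2\nu^2}\left[uy+\psi((\nu+u)y-a)-\psi(\nu y-a)+O\!\left(\frac{(1+y)^2}\nu\right)\right]. \tag{14}$$

Because $(c+1)\alpha=2$, the product of the two prior densities is $w(y)=w_0e^{-\lambda y}$, with $\lambda=c+1$ and $w_0>0$. In this proof, put

$$V=\int_0^\infty y\,w(y)\,dy,\qquad \Phi(\delta)=\int_0^\infty w(y)\left[\psi(A+\delta y)-\tfrac16\right]dy .$$

Here $A=2(c-1)/(c+1)$ increases to 1 as $c$ increases to 3. In terms of Bernoulli polynomials, $\psi(z)-\frac16=-B_2(\{z\})$. Three integrations by parts give, uniformly for $2\le c\le3$,

$$\frac{\Phi(\delta)}{w_0}=\frac{B_3(A)}{3\delta}+\frac{\lambda B_4(A)}{12\delta^2}+O(|\delta|^{-3}). \tag{15}$$

For $c$ just below 3, we have $B_3(A)=A(A-\frac12)(A-1)<0$, and $B_4(A)$ is close to $-1/30$. So $\Phi<0$ on some interval $[M,\infty)$ with $M$ independent of $c$. At $c=3$, the series $\psi(z)-\frac16=-\sum_{k\ge1}\cos(2\pi kz)/(\pi k)^2$ gives

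$$\frac{\Phi(\delta)}{w_0}=-\sum_{k\ge1}\frac{\lambda}{\pi^2k^2(\lambda^2+4\pi^2k^2\delta^2)}<0 .$$

By continuity, $\Phi<0$ on $[-3,M]$ for $c$ near 3. Fix such a $c<3$. Using (15) once more, we have

$$\Phi<0\ \text{ on }[-3,\infty),\qquad \Phi(\delta_1)>0\ \text{ for some }\delta_1<-3. \tag{16}$$

The proof of Lemma 3.3 now applies with $v(y)=y$, and with (13) and (14) in place of (5) and (6). The factors $(1+y)^2$ are absorbed by the exponential decay of $w$. Thus every maximizer has $n\to\infty$ and $\delta=o(n)$ as $\tau\to\infty$.

Average (14) for arm 1 over $y=Y$, using (13) for arm 2. Up to $O(1/n)$, the quantity $2n_1^2[g(t_1+u,t_2)-g(t_1,t_2)]$ is a Riemann sum, with mesh $1/n_2$, of

$$w(y)\,[\,uy+\psi(A+(\delta+u)y)-\psi(A+\delta y)\,].$$

This function is bounded, and its derivative has variation $O(1+\delta^2)$ on $(0,\infty)$. The trapezoidal rule gives

$$2n_1^2\,[g(t_1+u,t_2)-g(t_1,t_2)]=uV+\Phi(\delta+u)-\Phi(\delta)+O(n^{-1}+\delta^2n^{-2}).$$

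The formula for arm 2 has $\Phi(\delta-u)$ in place of $\Phi(\delta+u)$. Subtracting, and using $\Phi(\delta)=O(1/(1+|\delta|))$, we get

$$2n^2[g(t_1+u,t_2)-g(t_1,t_2+u)]=\Phi(\delta+u)-\Phi(\delta-u)-\frac{2uV\delta}n+O(n^{-1}+\delta^2n^{-2}).$$

Add these relations at a fixed total, starting from $\delta=0$, as in Lemma 3.4. For some $H$ depending only on $t_1+t_2$, and for $\delta=o(n)$,

$$2n^2(g-H)=\Phi(\delta)-(V+o(1))\frac{\delta^2}{2n}+o(1).$$

Comparison with $\delta_1$ shows that a maximizer has $\Phi(\delta)\ge\Phi(\delta_1)-o(1)>0$. By (16), $\delta<-3$, and so $t_1-t_2=\delta+c-1<-1$. □

**Theorem 3.9** *There are constants $\alpha,\tau,\kappa>0$ and $c>1$ such that, in the Bernoulli trial with $\beta=N/\tau$, for all large $N$,*

$$K_2^*-K_1^*\ge\kappa N\qquad\text{and}\qquad\max_{K_1\ge K_2}U\le(1-\kappa)\max U .$$

*In particular, $K_2^*\ge(1+\kappa)K_1^*$.*

**Proof:** Fix $\alpha,c,\tau$ as in Lemma 3.8. As $N\to\infty$, $\beta\theta_i$ converges in law to $\xi_i$. If $K_i/\beta\to t_i$, the success counts converge in law to those of the Poisson model, and $(\beta X,\beta Y)$ converges in law to its posterior means. The second moments are bounded, by Jensen's inequality and the boundedness of $E(\beta\theta_i)^2$. Hence (1) gives

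$$U(K_1,K_2)\to\alpha\tau+(\tau-t_1-t_2)\,g(t_1,t_2).$$

The limit is positive and continuous on the triangle $t_i\ge0$, $t_1+t_2\le\tau$. By compactness, every limit point of $(K_1^*,K_2^*)/\beta$ maximizes it. Lemma 3.8 then gives $K_2^*-K_1^*>\beta=N/\tau$ for large $N$. The closed part $t_1\ge t_2$ of the triangle contains no maximizer, so the maximum over it is strictly smaller. Both inequalities follow for a small $\kappa$. □

The priors in Theorems 3.6(i) and 3.9 have $\alpha<1$. For symmetric priors and long trials, a condition of this kind is necessary.

**Theorem 3.10** *Suppose that $\alpha=\beta$ and $(c+1)\alpha>2$, which holds whenever $\alpha=\beta\ge1$. For all large $N$, $K_1^*-K_2^*$ is an odd integer within distance 1 of $2(c-1)\alpha$. In particular, $K_1^*>K_2^*$.*

**Proof:** Let $D=K_1-K_2=\delta+2A$. Call $\delta$ *central* if $D$ is odd and $|\delta|\le1$. We first show that the central values maximize $\Phi$.

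Let $\|\cdot\|$ be the distance to the nearest integer, so that $\psi(x)=\frac14-\|x-\frac12\|^2$. Substituting $y=\frac12+z$ gives

$$\Phi(\delta)=\text{const}-2\int_0^{1/2}w(\tfrac12+z)\,T(z)^2\,dz,\qquad T(z)=\left\|\frac{D-1}2+\delta z\right\| .$$

The weight is strictly decreasing in $z$. Put $b=2\|A-\frac12\|\le1$. For every $D$, we have $T(0)\in\{0,\frac12\}$ and $T(\frac12)=b/2$. Also, $T(z)\equiv bz$ exactly when $\delta$ is central.

Let $b>0$ and $\delta\ne0$. The set where $T<b/2$ consists of some number $k$ of linear pieces, each running between the heights 0 and $b/2$. Their total length is $kb/(2|\delta|)\le\frac12$. For $u\le b/2$, the set where $T<u$ therefore has length $ku/|\delta|\le u/b$, and its weight is at most that of $[0,u/b)$. Integrating over the levels $u$ yields

$$\int_0^{1/2}w(\tfrac12+z)\,T(z)^2\,dz\ \ge\ \int_0^{1/2}w(\tfrac12+z)\,b^2z^2\,dz,$$

with equality only if $T(z)\equiv bz$. The same conclusion is immediate if $b=0$ or $\delta=0$. As $|\delta|\to\infty$, the left side tends to $\frac1{12}\int_0^{1/2}w(\frac12+z)\,dz$. This exceeds the right side because the weight is strictly decreasing. So there is $\varepsilon>0$ such that $\Phi\le\max\Phi-\varepsilon$ at all noncentral values.

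Suppose that the optimal $\delta$ is noncentral for arbitrarily large $N$. By (10), its value $G$ satisfies $2n^2(G-H_K)\le\max\Phi-\varepsilon+o(1)$. If a central value is available at the total $K$, it is better, which is a contradiction.

Otherwise one central value is available at both totals $K\pm1$. Let $G_\pm$ be the corresponding values of $G$. For any strategy with bounded $\delta$, (11) gives

$$G(K_1+1,K_2)+G(K_1,K_2-1)-2G(K_1,K_2)=n^{-2}\,[\Phi(\delta+1)-\Phi(\delta)+o(1)].$$

Comparison with (10) shows that $H_{K+1}+H_{K-1}-2H_K=o(n^{-2})$. Hence $G_++G_--2G\ge(\varepsilon-o(1))n^{-2}$. Also $G_+-G_-=O(n^{-2})$ by (11). The utilities then satisfy

$$U_++U_--2U=(N-K)(G_++G_--2G)-(G_+-G_-)>0, \tag{17}$$

which again contradicts optimality. □

## 4. UNKNOWN TRIAL LENGTH

Now let $N$ be independent of the success probabilities and the responses, and geometric with mean $L$, so that $P(N>k)=(1-1/L)^k$. Since the prior means are equal, the order of the first-stage assignments is irrelevant. The utility is

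$$U=L\mu+M(K)\,G(K_1,K_2),\qquad M(K)=E(N-K)^+=L(1-1/L)^K .$$

**Theorem 4.1** *Theorems 3.6, 3.7, 3.9 and 3.10 hold for a geometric trial length, with $L$ in place of $N$.*

**Proof:** Formula (7) and Lemmas 3.2, 3.4 and 3.5 do not involve the trial length. The quantity (9) becomes

$$(L-M(K))\,G_\infty+M(K)\,(G_\infty-G).$$

If this is $O(\sqrt L)$, then $K=O(\sqrt L)$, $L-M(K)\sim K$ and $M(K)\sim L$. So Lemma 3.3 holds. An optimal strategy still maximizes $G$ at its own total, and the proofs of Theorems 3.6 and 3.7 are unchanged.

For Theorem 3.9, take $\beta=L/\tau$. The limiting utility is $\alpha\tau+\tau e^{-(t_1+t_2)/\tau}g(t_1,t_2)$. By the argument just given, its maximizers have $n\to\infty$ and $\delta=o(n)$ as $\tau\to\infty$. The rest of the proof of Lemma 3.8 compares strategies with equal totals, so it applies. For fixed $\tau$, the bound $U-L\mu\le\tau e^{-K/L}\beta G_\infty$ keeps $K/\beta$ bounded at both the restricted and the unrestricted optima. The compactness argument is therefore valid.

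For Theorem 3.10, note that $M$ is convex and 1-Lipschitz. Hence (17) can be replaced by

$$U_++U_--2U\ge M(K)(G_++G_--2G)-|G_+-G_-|>0 .\qquad □$$

## 5. DISCUSSIONS

Yue's theorem that the less known arm is preferred when only one arm is sampled does not extend to first stages which use both arms. Nor can it be repaired by allowing a small excess. A bound $K_2^*\le K_1^*+O(N^{\gamma'})$ holds for every fixed $\alpha,\beta$ and $c>1$ exactly when $\gamma'\ge\gamma$. No bound $K_2^*\le K_1^*+o(N)$ holds uniformly in the priors.

Apart from Example 3.1, our results are asymptotic. We have not estimated the trial length at which the reversal begins, or the best constant $\kappa$ in Theorem 3.9. On the curve $\zeta(-p,A)=0$ with $\frac12<A<p<1$, we have only an upper bound for the excess. We also do not know whether $K_1^*>K_2^*$ holds for every $N\ge2$ when $\alpha,\beta\ge1$.
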